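# A Nearly Quadratic Threshold on the Communication Rounds of Linear Distributed State Estimators over Switching Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a polylogarithmic factor, how many communication rounds per sample $m$ agents need in order to estimate the state of a linear system by linear means. The directed neighbor graph is strongly connected, constant between samples, and otherwise arbitrary. The estimators may have any dimension, and each agent's coefficients may depend on time, on the agents' labels, and on the set of agents it currently hears. Convergence is required to be uniform over graph sequences.

With more than $(m+2)^2/4$ rounds, the state of every jointly observable system can be estimated exactly in finite time, although by an estimator of very large dimension. The leading term $m^2/4$ is optimal if every convergence rate is to be assignable. The main result is that nearly as many rounds are needed to estimate even one fixed unstable system. If a mode $a$ is unobservable to $b$ agents, $b$ is sufficiently large, and there are at most $b^2/(\ln b)^{121}$ rounds, then no such estimator guarantees a convergence factor below $|a|/(1+3/b)$. Corresponding results are given for continuous-time systems with sampled communication.

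## 1 Introduction

Sensor networks often have to track a system which none of their members can observe alone. In the standard formulation, each agent $i\in\mathbf m=\{1,\dots,m\}$ measures one output of the jointly observable system
$$x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau),\qquad x\in\mathbb R^n. \tag{1}$$
It also receives signals from its neighbors in a directed graph $\mathbb N(\tau)$. Every agent is to produce an estimate of $x$ whose error decays at a prescribed rate.

When the graph is constant and known, one exchange of signals per sample is enough. When it switches, the split-spectrum estimator of Wang, Liu, Anderson and Morse [1] obtains any prescribed rate by exchanging signals $q$ times per sample. The number $q$ depends on the system and on the rate, and it is computed by running through all strongly connected graphs. This leaves open how much of this communication is due to the particular design, and how much is unavoidable for a linear estimator. That is the question addressed here.

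### 1.1 Background

Linear estimators for constant graphs are constructed in [2, 3, 4]. The hybrid observer of [5] handles switching graphs with several rounds per period, as does [1]. The rounds in [1] perform equal-neighbor averaging, which on a directed graph can take time exponential in $m$ [6]. The estimator of [7] needs only one round, but it chooses among neighbors by comparing transmitted counters. It therefore lies outside the linear class studied below.

Several papers quantify the instability which a particular estimator structure tolerates. Examples are the network tracking capacity of [8], the sufficient condition of [9] for jointly connected networks, and the exact condition of [10] for commuting coupling matrices. These results do not exclude better designs with larger states. The same issue arises in averaging. Olshevsky and Tsitsiklis [11] prove a quadratic lower bound for algorithms without extra memory and ask what memory can gain. On constant undirected graphs it gains a full factor of $m$ [12].

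**Table 1.** Rounds per sample for discrete-time distributed estimators

| Estimators | Reference | Graph | Rounds $q$ | Outcome |
|---|---|---|---|---|
| Linear, time-invariant | [2, 4] | Constant, known | $1$ | Exponential convergence |
| Counter based | [7] | Switching | $1$ | Finite-time convergence |
| Split-spectrum | [1] | Switching | Depends on system and rate | Any rate |
| One linear design | This work | Switching | $>(m+2)^2/4$ | Finite-time convergence |
| Every design of the form (2) | This work | Switching | $\le b^2/(\ln b)^{121}$, $b$ large | Factor at least $\lvert a\rvert/(1+3/b)$ |

The paper makes three contributions.

- It gives a number of rounds, independent of the system, with which a linear estimator converges in finite time. The estimator of [1] does not offer finite-time convergence.
- It shows that the least number of rounds which makes every rate assignable for every jointly observable system is $m^2/4+O(m)$.
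- It shows that the transition is nearly all or nothing. Suppose a mode is hidden from a fixed fraction of the agents. With $m^{2-\epsilon}$ rounds and $m$ large, no estimator in the class improves on that mode's open-loop growth by a factor of more than $1+O(1/m)$ per sample.

The lower bounds use the polynomial method of complexity theory. Lemma 1 is a dual form of an argument of Nisan and Szegedy [13]. Interpolation in the size of a function's range comes from Aaronson and Shi [14] and Zhandry [15]. The plan of alternately amplifying hardness and compressing the input is due to Bun and Thaler [16] and was developed further by Sherstov [17]. Those results concern Boolean functions and oracles. The work needed here is to carry out such a plan inside a network whose size grows by only a constant factor per step, and which is strongly connected in every instance.

Discrete-time estimators are treated in §2 and continuous-time estimators in §3. An example is solved exactly in §4.

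## 2 Discrete-Time Distributed Estimators

Write $\mathcal N_i(\tau)$ for the set of agents to which agent $i$ *listens* between samples $\tau$ and $\tau+1$. It always contains $i$. The graph $\mathbb N(\tau)$ has an arc from $j$ to $i$ whenever $j\in\mathcal N_i(\tau)$. As in [1], this graph is strongly connected and does not change between samples. Every sequence of such graphs is admissible. The pair $(C,A)$, where $C=\mathrm{col}\{C_1,\dots,C_m\}$, is assumed observable.

### 2.1 The Estimators

A *linear $q$-round estimator* is a system of the form
$$
\begin{aligned}
z_i(0,\tau)&=z_i(\tau),\\
z_i(s,\tau)&=\sum_{j\in\mathcal N_i(\tau)}\big(H_{ij}\,z_j(s-1,\tau)+G_{ij}\,y_j(\tau)\big),\qquad s=1,\dots,q,\\
z_i(\tau+1)&=z_i(q,\tau),\qquad x_i(\tau)=F_i(\tau)z_i(\tau).
\end{aligned}\tag{2}
$$
The matrices $H_{ij}$ and $G_{ij}$ are arbitrary functions of $s$, $\tau$ and $\mathcal N_i(\tau)$. They may be designed centrally with full knowledge of (1). Their sizes, signs and magnitudes are unrestricted. The discrete-time estimator of [1] is of this form.

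The estimator *guarantees the rate* $\lambda>0$ if, with all $z_i(0)=0$, there is for each $x(0)$ a constant $c$ such that
$$|x_i(\tau)-x(\tau)|\le c\lambda^\tau$$
for all $i$, all $\tau$ and all admissible graph sequences. By linearity, complex initial states may be allowed.

For the lower bounds, fix $v\ne0$ with $Av=av$. Agent $i$ is *blind* to this mode if $C_iv=0$. The number of blind agents is denoted by $b$. Joint observability implies $b<m$.

#### 2.1.1 The Error Dynamics

A signed measure $\mu$ on a finite set has *mass* $\sum_\omega\mu(\omega)$ and *norm* $\|\mu\|=\sum_\omega|\mu(\omega)|$. It *annihilates* $f$ if $\int f\,d\mu=0$.

A *route* of length $p$ is a list $i_0,S_0,i_1,\dots,S_{p-1},i_p$ of agents and sets of agents with $i_{s+1}\in S_s$. It traces a signal backward from its recipient $i_0$, and it is said to *inspect* $i_0,\dots,i_{p-1}$. Its *indicator* is the function of the graph which equals $1$ if $\mathcal N_{i_s}=S_s$ for all $s<p$, and $0$ otherwise. The route *escapes* if $i_0$ is blind and some $i_s$ is not.

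A *$q$-round cut* is a signed measure of mass one on the strongly connected graphs which annihilates the indicator of every escaping route of length at most $q$. To a linear estimator, such a combination of connected graphs looks disconnected.

**Proposition 1.** *Let $\mu$ be a $q$-round cut, and run any linear $q$-round estimator from $x(0)=v$ and $z(0)=0$. For each blind agent $i$ and each $\tau$, some admissible graph sequence gives*
$$|x_i(\tau)-x(\tau)|\ge |v|\,\big(|a|/\|\mu\|\big)^{\tau}.$$
*Hence every guaranteed rate satisfies $|a|\le\|\mu\|\lambda$.*

**Proof of Proposition 1:** Expanding (2) gives
$$z_i(\tau+1)=\sum_{\rho}\chi_\rho(\mathbb N(\tau))H_\rho\, z_{i_q}(\tau)+\sum_{\rho}\chi_\rho(\mathbb N(\tau))G_\rho\, y_{i_p}(\tau).\tag{3}$$
The first sum is over routes from $i$ of length $q$, and the second over those of length $p\le q$. Here $\chi_\rho$ is the route's indicator, and $H_\rho,G_\rho$ do not depend on the graphs.

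Integrate each graph of the sequence against its own copy of $\mu$. The vector $z(\tau)$ depends only on graphs preceding $\mathbb N(\tau)$, so escaping routes contribute nothing. If $i$ is blind, every other route ends at a blind agent, whose measurement is zero. By induction, $z_i(\tau)$ has integral zero for every blind $i$. Thus $x_i(\tau)-x(\tau)$ has integral $-a^\tau v$ against a measure of norm $\|\mu\|^\tau$. ∎

### 2.2 A Sufficient Number of Rounds

**Theorem 1.** *If $q>(m+2)^2/4$, every jointly observable system (1) has a linear $q$-round estimator for which $x_i(\tau)=x(\tau)$ for all $i$ and all $\tau\ge n$, whatever the initial states and the admissible graph sequence.*

The proof is in Appendix A. The estimator has a register for every possible graph, so its purpose is to locate the threshold rather than to be implemented. If all graphs are undirected, the same construction needs only $2m-1$ rounds.

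### 2.3 Assignable Convergence Rates

The next result has explicit constants and applies to small networks as well as large ones.

**Theorem 2.** *Suppose $b\ge2$ agents are blind to the mode $a$, and a linear $q$-round estimator guarantees the rate $\lambda$.*

1. *If $q\le b^2/4$, then $|a|\le(2^{\lfloor b/2\rfloor+1}-1)\lambda$.*
2. *If $K=\lceil 2q/b\rceil$ satisfies $8K^2\le b$, then $|a|\le(1+8K^2/b)\lambda$.*

Consider the least $q$ for which every jointly observable system admits every positive rate. By Theorem 1, and by Theorem 2 with $b=m-1$, it lies between $(m-1)^2/4$ and $(m+2)^2/4+1$.

The second part of the theorem depends on the following lemma. Both are proved in Appendix A. A *monomial* is a product of distinct binary variables.

**Lemma 1.** *Let $K\ge1$ and $M\ge4K^2$, and let $\alpha$ be the uniform distribution on the unit vectors of $\{0,1\}^M$. There is a signed measure $\Delta$ on the nonzero vectors, with mass zero and norm at most $4K^2/M$, which gives the same integral as $\alpha$ to every monomial of degree between $1$ and $K$.*

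### 2.4 A Fixed System and a Fixed Rate

For fixed $|a|>\lambda$, Theorem 2 requires only on the order of $b^{3/2}$ rounds. The main result raises the exponent to $2$.

**Theorem 3.** *There is an absolute constant $b_0$ with the following property. If $b\ge b_0$ agents are blind to the mode $a$ and*
$$q\le b^2/(\ln b)^{121},$$
*then there is a $q$-round cut of norm at most $1+3/b$. Consequently, every rate $\lambda$ guaranteed by a linear $q$-round estimator satisfies $|a|\le(1+3/b)\lambda$.*

Suppose, for instance, that a fixed mode with $|a|>1$ is hidden from half of the agents. Then the least number of rounds which keeps the worst-case error bounded is $m^{2-o(1)}$. So is the least number which makes the error vanish in finite time.

The proof is based on a subnetwork which is hard to cross. A *maze* consists of a finite vertex set, a *root*, a *target*, and a finite set of *instances*. An instance assigns to each vertex a *row*, which is a list of the vertices to which it points. In every instance, every vertex must be reachable from the root. The maze has *depth* $h$ if no walk along pointers, in any instance, has more than $h$ vertices.

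A *probe* consists of a vertex set $U$ and the rows of its members in some instance, where each member is reachable from the root within $U$. Its *size* is $|U|$. Its *indicator* equals $1$ on the instances having those rows on $U$, and $0$ on the others.

A maze is *$(k,\delta)$-hard* if some signed measure on its instances, with mass one and norm at most $e^\delta$, annihilates the indicator of every probe of size at most $k$ which contains the target.

**Proposition 2.** *For all large $b$ there is a $(k,b^{-2})$-hard maze with at most $b/\ln b$ vertices and depth $h$, where $k/h\ge b/(\ln b)^{120}$.*

This maze is built by repeatedly placing a toll in front of every vertex. A toll is a chain of 17 stages. Each stage has many doors, and at least one of them leads onward. Lemma 2 shows that a small probe can pass only a few tolls.

Giving every useless door its own dead end would enlarge the maze by more than is gained, so dead ends are shared. A probe can recognize useless doors by noticing that two of them lead to the same place. Lemma 3 limits what it learns in this way.

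Consider binary variables arranged in $N$ *chains*, each with 17 *stages* of $M$ variables. A monomial *crosses* a chain if it contains a variable from each of that chain's stages.

**Lemma 2.** *Let $k\ge8$, let $K\ge2$ be even, let $M=4K^3$, and suppose $N\le kK^{17}/30$. There is a signed measure $\nu$ of mass one and norm at most $1+e^{-k/5}$ which annihilates every monomial of degree at most $kK/2$ crossing more than $k$ chains. Every vector in its support has a $1$ in each stage and at most $17(N+kKM/2)$ ones in all.*

Write $(r)_j=r(r-1)\cdots(r-j+1)$ and $r^{(j)}=r(r+1)\cdots(r+j-1)$.

**Lemma 3.** *Let $k,d,B,N,R$ be positive integers with*
$$3k\le B,\qquad 162B^4\le Nk^3,\qquad d\ge20k\ln N,\qquad R\ge3N+d.$$
*There is a signed measure $\gamma$ on $\{1,\dots,2N-1\}$, of mass one and norm at most $1+3e^{-d/4}$, which annihilates every function*
$$f(r)=\frac{p(r)}{r^{(B)}(2N-r)^{(B)}}\tag{4}$$
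*in which $p$ is a polynomial of degree at most $2B$ vanishing at $R,R-1,\dots,R-d+1$.*

Together these lemmas increase hardness much faster than size.

**Lemma 4.** *Suppose a $(k,\delta)$-hard maze has $N$ vertices and depth $h$, where $N$ exceeds an absolute constant, $k\ge8$, and*
$$\kappa=\lfloor(N/k)^{1/17}\rfloor\ge(\ln N)^2.$$
*Then there is a $(\kappa k,\ \delta+2e^{-k/5})$-hard maze with $90N+1$ vertices and depth $36h$.*

Appendix A contains the proofs of these results and of Theorem 3.

**Remark 1.** Take $A=1$, let one agent measure $x$, and put $\tau=1$ in Proposition 1. The task is then to broadcast one number over a constant but unknown strongly connected graph. For large $m$, any iteration of the form (2) still has worst-case relative error at least $1-3/(m-1)$ after $(m-1)^2/(\ln m)^{121}$ rounds. The same holds for averaging, as the initial values $(x,0,\dots,0)$ show. On directed graphs, therefore, no amount of memory gives such iterations the linear running time obtained for undirected graphs in [12].

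## 3 Continuous-Time Distributed Estimators

Now let $\dot x=Ax$, $y_i=C_ix$ be jointly observable, with communication at discrete times as in [5]. Fix a period $T>0$. At the times $\tau T+sT/q$, $s=1,\dots,q$, the agents perform one linear round as in (2) over the strongly connected graph $\mathbb N(\tau)$. Between rounds, each $z_i$ obeys a linear differential equation driven by $y_i$. This equation may be time-varying but does not depend on the graph. The estimate $x_i(t)$ is a linear function of $z_i(t)$.

Call this a *hybrid $q$-round estimator*. It *guarantees the exponent* $\lambda$ if its errors are $O(e^{-\lambda t})$, uniformly over graph sequences as before.

**Theorem 4.** *If $q>(m+2)^2/4$, there is a hybrid $q$-round estimator whose errors vanish for $t>2T$. If $b\ge b_0$ agents are blind to the mode $a$ and $q\le b^2/(\ln b)^{121}$, then every guaranteed exponent satisfies $(\operatorname{Re}a+\lambda)T\le3/b$.*

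The proof is in Appendix B.

## 4 Example

Let $m=3$, $q=1$ and $x(\tau+1)=ax(\tau)$, and let only agent 1 measure $x$. Suppose agents 2 and 3 listen to each other, and agent 1 listens to both. Give weight $+1$ to each of the two graphs in which exactly one of agents 2 and 3 listens to agent 1. Give weight $-1$ to the graph in which both do. This is a one-round cut of norm $3$. Hence for $|a|\ge3$, no linear one-round estimator drives the worst-case error to zero.

The bound is exact. Let $x_1(\tau+1)=ay_1(\tau)$, and for $\{i,j\}=\{2,3\}$ let
$$x_i(\tau+1)=\begin{cases}\tfrac a3\big(4y_1(\tau)-x_i(\tau)\big),&1\in\mathcal N_i(\tau),\\[2pt] \tfrac a3\big(x_i(\tau)+2x_j(\tau)\big),&\text{otherwise.}\end{cases}$$
In the second case, strong connectivity forces $j\in\mathcal N_i(\tau)$ and $1\in\mathcal N_j(\tau)$.

Put $e_i=x_i-x$. At each step the sum $e_2+e_3$ is multiplied by $\pm a/3$. The difference $e_2-e_3$ is multiplied by $-a/3$ and receives a bounded multiple of the sum. The errors are therefore $O(\tau(|a|/3)^\tau)$ for every admissible graph sequence.

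## 5 Concluding Remarks

The second time scale in [1] cannot be removed by any redesign within the class (2). For an unstable mode hidden from a fixed fraction of the agents, the ratio of the two time scales must be $m^{2-o(1)}$. A ratio of $m^2/4+O(m)$ already permits finite-time estimation.

Theorem 3 is asymptotic. Its constant $b_0$ is very large and the exponent 121 has not been optimized, so Theorem 2 is the relevant bound for networks of moderate size. Two further questions remain open. One is whether polynomially many rounds suffice for estimators of polynomial dimension. The other is whether the threshold drops when an agent's coefficients may also depend on who is listening to it.

## Appendix A: Proofs for Discrete-Time Distributed Estimators

**Proof of Theorem 1:** Fix a strongly connected graph $\mathbb G$ with diameter $D$, and agents $j$ and $i$. Choose two vertices at distance $D$ and a shortest path between them. Walk from $j$ to the start of this path, follow it, visit each of the other $m-D-1$ vertices, and finish at $i$. This takes at most
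$$D(m-D+2)\le(m+2)^2/4$$
arcs. After padding with self-arcs, one has a walk $j=j_1,\dots,j_q=i$ in $\mathbb G$ which visits every vertex. For an undirected graph, traversing a spanning tree gives such a walk with at most $2m-2$ arcs.

Give each agent one register for every triple $(j,i,\mathbb G)$. In round $s$, agent $j_s$ compares its actual neighbor set with its neighbor set in $\mathbb G$. If they differ, it sets the register to zero. If they agree, it loads $y_j(\tau)$ when $s=1$, and otherwise copies the register of $j_{s-1}$, which is then a neighbor. These updates have the form (2).

After round $q$, agent $i$'s register holds $y_j(\tau)$ if $\mathbb G=\mathbb N(\tau)$, and zero otherwise. Summing over $\mathbb G$ gives agent $i$ the whole vector $Cx(\tau)$. Choose $\Lambda$ so that $A+\Lambda C$ is nilpotent, and include the update
$$x_i(\tau+1)=(A+\Lambda C)x_i(\tau)-\Lambda Cx(\tau)$$
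in round $q$. The errors vanish after $n$ samples. ∎

**Proof of Lemma 1:** Markov's inequality [18] states that a real polynomial $p$ of degree at most $K$ satisfies $|p'|\le2K^2P/M$ on $[0,M]$, where $P=\max_{[0,M]}|p|$. Let $P_0$ be the largest of $|p(1)|,\dots,|p(M)|$. Every point of $[0,M]$ is within distance one of one of these integers, so $P\le P_0+P/2$. Hence
$$|p(1)-p(0)|\le4K^2P_0/M.$$
By the Hahn–Banach theorem, there are weights $c_j$ with $\sum|c_j|\le4K^2/M$ such that $p(1)-p(0)=\sum_{j=1}^Mc_jp(j)$ for all such $p$.

Let $\Delta$ spread the weight $c_j$ uniformly over the vectors with $j$ ones. The average of a monomial of degree $l$ over those vectors is the polynomial $p(j)=(j)_l/(M)_l$. For $l=0$ its integral against $\Delta$ is zero. For $1\le l\le K$ it is $p(1)$, which is its integral against $\alpha$. ∎

**Proof of Theorem 2:** Divide the blind agents into $w=\lfloor b/2\rfloor+1$ *relays* and a *delay line* $p_1,\dots,p_\ell$, where $\ell=\lceil b/2\rceil-1$. Choose an agent $o$ which is not blind. The network is as follows.

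- The agents which are not blind all listen to one another.
- Agent $o$ and every relay listen to $p_1$.
- Each $p_j$ with $j<\ell$ listens to $p_{j+1}$, and $p_\ell$ listens to every relay.
- Relay $j$ listens to $o$ exactly when $\xi_j=1$.

If $\ell=0$, listening to $p_1$ is replaced by listening to every relay. The graph is strongly connected for every nonzero $\xi\in\{0,1\}^w$.

The indicator $\chi(\xi)$ of an escaping route vanishes at $\xi=0$ and depends only on the bits of the relays inspected. Moving from one relay to another takes at least $\ell+1$ steps. So, unless $\chi$ is identically zero, at most $\lceil q/(\ell+1)\rceil$ relays are inspected.

In case 1, $q\le\lfloor b^2/4\rfloor=(w-1)(\ell+1)$, so some relay is not inspected. Thus $\sum_\xi(-1)^{|\xi|}\chi(\xi)=0$, where $|\xi|$ is the number of ones. The weights $(-1)^{|\xi|+1}$ on the nonzero vectors therefore form a cut of norm $2^w-1$.

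In case 2, $\chi$ is a combination of monomials of degree between $1$ and $K$. Apply Lemma 1 with $M=w\ge b/2$. Then $\alpha-\Delta$ is a cut of norm at most $1+8K^2/b$.

Proposition 1 gives both conclusions. ∎

**Proof of Lemma 2:** Take $\alpha$ and $\Delta$ from Lemma 1, so that $\|\Delta\|\le1/K$. Let $\bar\alpha$ and $\bar\Delta$ be their 17-fold products, which are measures on one chain. For complex $t$, put
$$\nu_t=\sum_{|S|\le kK/2}(t-1)^{|S|}\ \bigotimes_{u\in S}\bar\Delta\ \otimes\ \bigotimes_{u\notin S}\bar\alpha,$$
where $S$ ranges over sets of chains. Let $\nu$ be the sum of the coefficients of $t^0,\dots,t^{\lfloor k/2\rfloor}$ in this polynomial. Its support is as claimed. Since $\bar\Delta$ has mass zero, every $\nu_t$ has mass one, and so does $\nu$.

Let $f=\prod_uf_u$ be a monomial of degree at most $kK/2$, factored by chains. Any set $S$ omitted from the sum contains a chain with $f_u=1$ and would contribute zero. Therefore
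$$\int f\,d\nu_t=\prod_u\Big(\int f_u\,d\bar\alpha+(t-1)\int f_u\,d\bar\Delta\Big).$$
If $f$ crosses chain $u$ and $\deg f_u\le K$, the two integrals in that factor agree by Lemma 1. The factor is then a multiple of $t$. Fewer than $k/2$ chains have $\deg f_u>K$. So if $f$ crosses more than $k$ chains, more than $k/2$ factors are multiples of $t$, and $\int f\,d\nu=0$.

On the circle $|t|=2$,
$$\|\nu_t\|\le(1+3K^{-17})^N\le e^{k/10}.$$
By Cauchy's formula, the coefficient of $t^j$ has norm at most $2^{-j}e^{k/10}$. Hence
$$\|\nu-\nu_1\|\le2^{-\lfloor k/2\rfloor}e^{k/10}\le e^{-k/5}.$$
Since $\nu_1$ is a probability measure, the norm bound follows. ∎

**Proof of Lemma 3:** It suffices to show that every $f$ of the stated form satisfies
$$|f(N)|\le e^{-d/4}\max_{r\in\{1,\dots,2N-1\}}|f(r)|.\tag{5}$$
Indeed, the Hahn–Banach theorem then represents evaluation at $N$, on these functions, by a measure of norm at most $e^{-d/4}$. Subtracting that measure from the unit mass at $N$ and normalizing gives $\gamma$.

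Assume the maximum in (5) is at most one. The hypotheses imply $3B\le N$.

*Step 1: reduction to a polynomial.* Put $\zeta=N^2/(r(2N-r))$. The product $p(r)p(2N-r)$ is a polynomial of degree at most $2B$ in $r(2N-r)$. Moreover,
$$(r+j)(2N-r+j)=r(2N-r)+j(2N+j).$$
It follows that
$$Q(\zeta)=f(r)f(2N-r)\prod_{j=0}^{B-1}\Big(1+\frac{j(2N+j)}{N^2}\zeta\Big)^2$$
is a polynomial in $\zeta$ of degree at most $E=2B$. It has three properties:

- $|Q(1)|\ge f(N)^2$.
- $|Q(\zeta)|\le\exp(3B^2\zeta/N)$ when $r\in\{1,\dots,N\}$.
- $Q$ has $d$ distinct zeros $-\beta_1,\dots,-\beta_d$ in $[-1/3,0)$, arising from the zeros of $p$.

*Step 2: interpolation nodes.* Let $t(r)=k\sqrt\zeta$ for $r=1,\dots,N$. These values increase from $t(N)=k$ as $r$ decreases. If $t(r)\le3B$, then
$$r\ge\frac{Nk^2}{2t(r)^2}\ge2$$
and
$$t(r-1)-t(r)\le\frac{t(r)}r\le\frac{54B^3}{Nk^2}\le\frac{k}{E+1}.$$
Let $t_0$ be the least of these values which is at least $2k$. Let $t_{j+1}$ be the least which is at least $t_j+1$. The spacing bound shows that $t_0,\dots,t_E$ exist and satisfy
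$$j+2k\le t_j\le j+3k\le3B.$$
At the nodes $\zeta_j=(t_j/k)^2$, one has $\zeta_j\ge4$ and
$$|Q(\zeta_j)|\le\exp\big(27B^4/(Nk^2)\big)\le e^k.$$

*Step 3: interpolation.* The Lagrange basis polynomials for these nodes satisfy
$$|L_i(1)|=\prod_{j\ne i}\frac{t_j^2-k^2}{|t_j^2-t_i^2|}\le\prod_{j\ne i}\frac{(j+3k)^2}{|j^2-i^2|}\le\frac{2((E+3k)!)^2}{(E!)^2}\le2(3B)^{6k}.$$
Here we used
$$\prod_{j\ne i}|j^2-i^2|\ge\tfrac12(E+i)!\,(E-i)!\ge\tfrac12(E!)^2.$$
Now interpolate the polynomial $Q(\zeta)/\prod_l(\zeta+\beta_l)$ at these nodes. Since $(1+\beta_l)/(\zeta_j+\beta_l)<1/3$,
$$f(N)^2\le2(E+1)(3B)^{6k}e^k\,3^{-d}\le N^{9k}3^{-d}\le e^{-d/2}.$$
This proves (5). ∎

**Proof of Lemma 4:** Put
$$d=\kappa k,\qquad K=6\kappa,\qquad M=4K^3,\qquad B=dM,\qquad R=17NM.$$
Then $B=864\kappa^4k$ and $\kappa^{17}k\le N\le(2\kappa)^{17}k$. Since $\kappa\ge(\ln N)^2$, Lemmas 2 and 3 apply for large $N$. Let $\nu$ and $\gamma$ be their measures. Note that $kK/2=3d$, and that every $\xi$ in the support of $\nu$ satisfies
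$$|\xi|\le17(N+3B)\le34N.$$

*Step 1: vertices.* The new maze has the following vertices.

- Each old vertex $u$ is replaced by *hubs* $u_0,\dots,u_{17}$. For $1\le j\le17$, the row of $u_{j-1}$ has $M$ positions, called *doors*. They correspond to the variables in stage $j$ of chain $u$, so there are $R$ doors in all.
- There are $36N$ *holders*, each with a row of one position. Of these positions, $34N$ are called *spares* and $2N$ are called *fillers*.
- There are $36N$ *leaves*. Every door, spare and filler will point to a leaf.
- A new root points to every holder and to the first hub of the old root.

The new target is the last hub of the old target. The total number of vertices is $90N+1$. The spares will keep the number of shared positions constant, and the fillers will keep every leaf reachable.

*Step 2: instances.* To *split* a set into $r$ groups means to order it uniformly at random and cut the list at a uniformly chosen set of $r-1$ gaps.

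Fix an old instance $\omega$, a vector $\xi$ in the support of $\nu$, and $r\in\{1,\dots,2N-1\}$. Generate a new instance as follows.

1. Choose a uniformly random set of $|\xi|$ spares. These spares and the doors with bit $0$ are *shared*. There are exactly $R$ shared positions. Split them into $r$ groups.
2. Make each of the remaining $34N$ doors and spares a group by itself.
3. Independently split the fillers into $2N-r$ groups.
4. Match the resulting $36N$ groups with the leaves by a uniformly random bijection. Each position points to the leaf of its group.
5. The leaf of a door with bit $1$ in stage $j$ of chain $u$ points to $u_j$. All other leaves have empty rows.
6. Hub $u_{17}$ points to the first hubs of the vertices in $u$'s old row, in the same order.

Every stage has a door with bit $1$, so every hub is reachable. Every group is nonempty, so every leaf is reachable. A walk through hubs follows a walk in $\omega$ and uses at most 35 vertices for each old one. Hence the new maze has depth $36h$.

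Let $\mu$ be the measure witnessing the hardness of the old maze. Define $\mu'$ by integrating the law of the new instance against $\mu\otimes\nu\otimes\gamma$. It has mass one, and
$$\|\mu'\|\le e^\delta(1+e^{-k/5})(1+3e^{-d/4})\le\exp(\delta+2e^{-k/5}).$$

*Step 3: factoring a probe.* Consider a probe of size at most $d$ containing the new target. Let $\mathcal T$ be the set of old vertices whose last hubs it contains. A first hub can be entered only from a last hub or from the new root. So the rows of these last hubs define an old probe on $\mathcal T$, which contains the old target. Denote its indicator by $\chi_0(\omega)$.

The new probe displays the destinations of a set $I$ of at most $B$ doors, spares and fillers. Each leaf in the probe is the destination of some member of $I$. Given these destinations, specifying a leaf's row either imposes no condition or specifies the bit of one door. Thus the new probe's indicator is
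$$\chi=\chi_0(\omega)\,\phi(\xi)\,\mathbf 1\{I\text{ has the displayed destinations}\},\tag{6}$$
where $\phi$ is a product of at most $d$ factors of the form $\xi_\sigma$ or $1-\xi_\sigma$.

For $j\ge1$, hub $u_j$ can be reached only from $u_{j-1}$, through a door with bit $1$. So $\phi$ contains a factor $\xi_\sigma$ from every stage of every chain in $\mathcal T$.

*Step 4: the probability of a pattern.* Suppose $R$ positions are split into $r$ groups. Fix $l$ of them, and a partition of these into $j$ classes of sizes $c_1,\dots,c_j$. We compute the probability that the groups induce exactly this partition.

The group sizes $g_1,\dots,g_r$ are uniform over the positive solutions of $\sum g_i=R$. For $c\ge1$,
$$\sum_{g\ge1}(g)_c\,y^g=\frac{c!\,y^c}{(1-y)^{c+1}}.$$
Extracting the coefficient of $y^R$ from a product of such series and $r-j$ copies of $y/(1-y)$ gives, for $j\le r$,
$$\mathbb E\prod_{i=1}^j(g_i)_{c_i}=\Big(\prod_ic_i!\Big)\binom{R+j-1}{r+l-1}\Big/\binom{R-1}{r-1}.$$
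The required probability is this expectation multiplied by $(r)_j/(R)_l$, namely
$$\frac{R^{(j)}\prod_ic_i!}{(R)_l}\cdot\frac{(r)_j\,(R-r)_{l-j}}{r^{(l)}}.\tag{7}$$
The formula also holds for $j>r$, when both sides are zero. For fillers, replace $(R,r)$ by $(2N,2N-r)$.

*Step 5: removing the high-degree terms.* The matching with leaves is uniform. So the expectation of the last factor in (6) is a constant times the probability that the groups induce the displayed partition of $I$. The fillers contribute an independent factor $\psi(r)$, given by (7).

For the doors and spares in $I$, apply Möbius inversion on the lattice of partitions. It expresses the probability of an exact partition as a fixed linear combination of probabilities of the events
$$\mathcal E_\pi=\{\text{each class of }\pi\text{ lies within a single group}\}.$$
Suppose the nonsingleton classes of $\pi$ contain $l$ positions. Let these consist of a set $W$ of doors and $l'$ spares. All of them must be shared, so
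$$\Pr(\mathcal E_\pi\mid\xi,r)=\Big[\frac{(|\xi|)_{l'}}{(34N)_{l'}}\prod_{\sigma\in W}(1-\xi_\sigma)\Big]\,f_\pi(r).\tag{8}$$
The bracket is a polynomial in $\xi$ of degree at most $l$. The function $f_\pi$ is the sum of (7) over all ways of merging the nonsingleton classes. In every summand, $j\le l/2$.

If $l\ge2d$, every summand has the factor $(R-r)_d$. The product $f_\pi\psi$ is then of the form (4) with the required zeros, and $\gamma$ annihilates it. Only terms with $l<2d$ remain. Consequently
$$\sum_r\gamma(r)\,\mathbb E[\chi\mid\omega,\xi,r]=\chi_0(\omega)\,\phi(\xi)\,P(\xi)\tag{9}$$
for a polynomial $P$ of degree at most $2d$.

*Step 6: conclusion.* If $|\mathcal T|\le k$, then $\mu$ annihilates $\chi_0$. Otherwise, expand $\phi P$ into monomials using $\xi_\sigma^2=\xi_\sigma$. Each has degree at most $3d=kK/2$ and crosses every chain in $\mathcal T$. By Lemma 2, $\nu$ annihilates them all. In either case, (9) gives $\int\chi\,d\mu'=0$. ∎

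**Proof of Proposition 2:** Put
$$N_0=\lfloor b/(\ln b)^{83}\rfloor,\qquad k_0=\lceil(\ln b)^2\rceil,\qquad h_0=k_0+1.$$
Start with a maze on $N_0$ vertices having a single instance. It consists of a path with $h_0$ vertices from root to target, with the root also pointing to all vertices off the path. No probe of size at most $k_0$ contains the target, so this maze is $(k_0,0)$-hard.

Apply Lemma 4 for as long as $\kappa\ge(\ln b)^2$, and write $\varrho_j=N_j/k_j$. For large $b$, each application gives
$$\varrho_{j+1}\le182\,\varrho_j^{16/17}\le\varrho_j^{17/18}.$$
Thus $\ln\varrho_j\le e^{-j/18}\ln b$, and there are at most $18\ln\ln b$ applications. Since $18\ln91<82$, throughout the process
$$N_j\le N_0(\ln b)^{82}\le b/\ln b.$$
In particular, the hypothesis $\kappa\ge(\ln N_j)^2$ holds each time. The accumulated value of $\delta$ is at most $36e^{-k_0/5}\ln\ln b\le b^{-2}$.

When the process stops, $N/k\le2(\ln b)^{34}$. Size grows faster than depth, so
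$$N/h\ge N_0/h_0\ge b/\big(2(\ln b)^{85}\big).$$
Hence $k/h\ge b/(\ln b)^{120}$ for large $b$. ∎

**Proof of Theorem 3:** Divide the blind agents into a delay line $p_1,\dots,p_\ell$ with $\ell=\lfloor b/10\rfloor$, two copies of the maze of Proposition 2, and $w\ge4b/5$ relays. Choose an agent $o$ which is not blind. Given an instance of each maze and a nonzero $\xi\in\{0,1\}^w$, form the following network.

- Each $p_j$ with $j<\ell$ listens to $p_{j+1}$, and $p_\ell$ listens to the first root.
- Each maze vertex listens to the vertices in its row.
- The first target listens to the second root, and the second target listens to every relay.
- Relay $j$ listens to $o$ exactly when $\xi_j=1$.
- Agent $o$, every relay and every maze vertex listen to $p_1$.
- The agents which are not blind all listen to one another.

Every maze vertex is reachable from its root, so this graph is strongly connected.

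Give the two maze instances their hardness measures. Give $\xi$ the measure $\eta$ which has weight $1/(w-1)$ on each unit vector and weight $-1/(w-1)$ on the all-ones vector. The product of these three measures induces a measure on graphs with mass one and norm at most
$$e^{2/b^2}\,\frac{w+1}{w-1}\le1+\frac3b.$$
It remains to show that this is a $q$-round cut.

Consider an escaping route of length at most $q$ whose indicator is not identically zero on these graphs. The route must step from some relay $j$ to $o$. If it inspects no other relay, its indicator is $\xi_j$ times a function of the maze instances. It is annihilated because $\int\xi_j\,d\eta=0$.

Suppose instead that it inspects two distinct relays. Between them it traverses the delay line and both mazes, inspecting both targets. Choose a maze which does not contain the route's starting agent, and let $U$ be the set of its vertices which are inspected.

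The route can enter this maze only at its root. So the factor of the indicator belonging to this maze is a sum of indicators of probes on $U$, all containing the target. Each visit to the maze inspects at most $h$ distinct vertices, and successive visits are separated by the delay line. For large $b$,
$$|U|\le h\Big(1+\frac q\ell\Big)\le h\Big(1+\frac{11b}{(\ln b)^{121}}\Big)\le k.$$
The maze's measure therefore annihilates this factor.

Thus the measure is a $q$-round cut, and Proposition 1 gives the bound on $\lambda$. ∎

## Appendix B: Proofs for Continuous-Time Distributed Estimators

**Proof of Theorem 4:** During period $\tau$, agent $j$ computes
$$\int_0^Te^{A't}C_j'\,y_j(\tau T+t)\,dt=W_jx(\tau T),$$
where $W_j$ is its observability Gramian on $[0,T]$. Joint observability makes $\sum_jW_j$ invertible. In the next period, the registers from the proof of Theorem 1 deliver all of these vectors to every agent. Each agent then recovers $x(\tau T)$, resets its estimate to $e^{2AT}x(\tau T)$, and runs $\dot x_i=Ax_i$. This proves the first assertion.

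For the second, take $x(0)=v$ and $z(0)=0$. The expansion (3) remains valid over one period, with the graph-independent transition matrices absorbed into its coefficients. Its measurement terms become linear functionals of the signals $y_{i_p}$, and these vanish for blind agents. The proof of Proposition 1 therefore applies with $a$ replaced by $e^{aT}$. The cut of Theorem 3 gives
$$e^{(\operatorname{Re}a+\lambda)T}\le1+3/b,$$
and the assertion follows. ∎
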